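# REDUCING QUASI-LIKELIHOOD MODELS TO LINEAR MODELS: A CRITERION IN TERMS OF KOLMOGOROV WIDTHS

Claude

*Autonomous unpublished manuscript*

Independent responses have subexponential errors and means $F(g_1),\dots,F(g_n)$. The link $F$ is known and analytic with positive derivative, and $g$ lies in a given bounded class. We ask when the link can be removed: when are there statistics whose bounded weighted averages agree, up to $o(n^{-1/2})$, with those of the unobservable working responses, on all but $o(n)$ design points? For any class and any design, it suffices that the Kolmogorov width is $o(n^{-1/4})$ in some dimension $o(n)$, with logarithmic margins in both conditions. For balls of a quadratic roughness penalty and nonaffine $F$, the condition without the margins is necessary. The construction is a bootstrap with complex weights. We apply it to the partial linear model.

*AMS subject classifications.* Primary 62G05; secondary 62G20, 62J12.

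*Key words and phrases.* Asymptotic normality, Kolmogorov width, quasi-likelihood, weighted bootstrap.

## 1. Introduction

Suppose that $Y_1,\dots,Y_n$ are independent and that
$$Y_i=F(g_i)+W_i,\qquad EW_i=0,\qquad g=(g_1,\dots,g_n)\in\mathscr G\subset[-B,B]^n. \tag{1.1}$$
Here $g_i$ is the value of an unknown function at the $i$th design point, so $\mathscr G$ encodes both a function class and a design. The leading instance is the partial linear model $g_i=\theta x_i+m(z_i)$ of Mammen and van de Geer (1997). As in that paper, only the mean is modelled, and the errors have subexponential tails. We take $F$ to be analytic, with $f=F'>0$.

The *working responses*
$$U_i=g_i+W_i/f(g_i) \tag{1.2}$$
follow a regression model with the same class $\mathscr G$ and no link. They cannot be observed. Fisher scoring evaluates them at an estimate of $g$, and makes an error that is quadratic in the error of the estimate. A linearization of this kind is how Mammen and van de Geer carry the theory of partial splines over to general links. It is the reason why their Theorem 4.1 needs the rate $o_P(n^{-1/4})$, which they derive from an entropy bound of order $\delta^{-\nu}$ with $\nu<2$.

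We ask for which classes the reduction to (1.2) can be made by any method at all. For $A\subset\{1,\dots,n\}$, put
$$R(\mathscr G,A)=\inf_{\tilde Y}\ \sup\ \Bigl[E\Bigl(\frac1n\sum_{i\in A}a_i(\tilde Y_i-U_i)\Bigr)^2\Bigr]^{1/2}. \tag{1.3}$$
The infimum is over all vectors of statistics $\tilde Y$. The supremum is over $g\in\mathscr G$, over the error distributions allowed by (A0) below, and over $a\in[-1,1]^n$. A sequence of classes $\mathscr G_n$ is *linearizable* if $R(\mathscr G_n,A_n)=o(n^{-1/2})$ for some sets with $|A_n|/n\to1$. One transformation of the data then reproduces, to first order, every such linear statistic of model (1.2).

The answer is given by the Kolmogorov widths
$$d_p(\mathscr G)=\min_{\dim S\le p}\ \sup_{g\in\mathscr G}\ n^{-1/2}\operatorname{dist}(g,S),$$
where $S$ runs through the linear subspaces of $\mathbf R^n$. We prove that any sequence of classes is linearizable if
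$$d_{p_n}(\mathscr G_n)=o\bigl(n^{-1/4}(\log n)^{-3}\bigr)\quad\text{for some }p_n=o\bigl(n(\log n)^{-15}\bigr). \tag{1.4}$$
Conversely, let $F$ be nonaffine, and let $\mathscr G_n$ be the part of $[-B,B]^n$ in a ball of a quadratic penalty that vanishes on constants. Then linearizability implies
$$d_{p_n}(\mathscr G_n)=o(n^{-1/4})\quad\text{for some }p_n=o(n). \tag{1.5}$$
So the rate $n^{-1/4}$ is needed for the approximation error, but not for the estimation error. Behind these statements are finite sample bounds in which $\sqrt p/n+d_p^2$ takes the place of the squared estimation error $p/n+d_p^2$.

For the partial linear model we then obtain an estimator of $\theta$ with the expansion found by Mammen and van de Geer. We need a linear space of dimension $o(n(\log n)^{-15})$ that approximates $m$ with error $\rho_n\ge n^{-1/2}$ and the conditional distribution function of $X$ given $Z$ with error $r_n$, where $\rho_n(\rho_n+r_n)=o(n^{-1/2}(\log n)^{-7})$. No condition is placed on a basis of this space or on the marginal distribution of $Z$.

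There is a price. Mammen and van de Geer need neither an analytic link nor a known bound $B$, they allow a random smoothing parameter, and their estimator is much simpler. Our powers of $\log n$ have not been optimized, and we make no claim for moderate sample sizes.

Three examples show the scope of the criterion.

**EXAMPLE 1.** Let $g$ be a sum of a fixed number of functions, each depending on at most $q$ bounded covariates and lying in a Hölder ball of order $k$. The entropy condition asks for $k>q/2$. Condition (1.4) holds for $k>q/4$, on every design.

**EXAMPLE 2.** Let $g$ be constant on blocks of $N$ binary observations, with the logistic link. This class shows that the margin for $p_n$ in (1.4) cannot be dropped altogether.

**EXAMPLE 3.** Let $g$ differ from a constant at about $\sqrt n$ unknown places. This class shows that no entropy bound $\delta^{-\nu}$ with $\nu>2$ can replace (1.4).

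For the identity link, the use of many series terms is well understood; see Donald and Newey (1994) and Cattaneo, Jansson and Newey (2018). In nonlinear models with $p$ parameters, plug-in estimators in general need $p^2/n\to0$ [Portnoy (1988)]. For i.i.d. data the jackknife needs about $p^{3/2}/n\to0$ [Lin, Su, Mou, Ding and Wainwright (2024)]. Corrections of any fixed order are given by Koltchinskii (2022) and Bonhomme, Jochmans and Weidner (2024) for parametric families, and by Bonhomme, Jochmans, Newey and Weidner (2026) for moment conditions.

The closest semiparametric results are those on higher order influence functions [Robins, Li, Tchetgen Tchetgen and van der Vaart (2008); Liu, Mukherjee, Newey and Robins (2017)]. They reach the Hölder threshold of one quarter of the dimension, first found for quadratic functionals of a density on the line by Bickel and Ritov (1988). They rely on a random design and a regular basis. Grama and Nussbaum (1998) reduce exponential family regression to a Gaussian experiment, in the stronger sense of Le Cam, for smoothness above $1/2$ on the line. We know of no earlier criterion that covers arbitrary classes and designs.

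Our method is a weighted bootstrap of an estimating equation, as in Chatterjee and Bose (2005). The weights have prescribed moments, as in the wild bootstrap of Härdle and Mammen (1993). Ours are complex, with mean 1 and with vanishing moments of orders $2,\dots,K$. This makes the bootstrap average almost affine in each response, so that noise almost does not shift its expectation. Imaginary noise was used to cancel Gaussian measurement error by Stefanski (1989) and Stefanski and Cook (1995). Here the error distributions are unknown and may all be different.

Section 2 lists assumptions and tools, and Section 3 constructs the bootstrap. Section 4 proves the upper and lower bounds. Section 5 treats the partial linear model, and Section 6 returns to the examples.

## 2. Main assumptions, notation and technical tools

### 2.1. Main assumptions

We work in model (1.1) with $n\ge2$, and write $I=[-B,B]$ and $\mu_i=F(g_i)$. The positive constants $B$ and $C_0$ are known.

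**(A0)** $E\exp(|W_i|/C_0)\le2$ for all $i$.

**(A1)** $F$ is real analytic on $\mathbf R$, and $f=F'>0$.

The identity, exponential, logistic and probit links satisfy (A1).

### 2.2. Notation

Positive constants $c,C$ depend only on $F,B,C_0$, and may change from line to line. On $\mathbf C^n$ we use $\langle u,v\rangle=\sum u_i\bar v_i$, the Euclidean norm $|\cdot|$ and the maximum norm $|\cdot|_\infty$. The symbol $D$ denotes the real derivative, with $\mathbf C$ identified with $\mathbf R^2$.

For a subspace $S\subset\mathbf R^n$, let $H$ be the orthogonal projection on $S$, and let $S_{\mathbf C}=S+\mathrm iS$. The *leverage* of $S$ is $\max_iH_{ii}$. It is at most $\ell$ if and only if $|v|_\infty^2\le\ell|v|^2$ on $S$, and this inequality then also holds on $S_{\mathbf C}$.

**DEFINITION.** A *penalty of type 2, with constant* $\tau\ge1$, is a seminorm $J$ on a subspace of $\mathbf R^n$ that contains the constants, such that $J$ vanishes on constants and
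$$EJ^2\Bigl(\sum_j\zeta_jv_j\Bigr)\le\tau^2\sum_jJ^2(v_j)$$
for all finite families $(v_j)$. Here the $\zeta_j$ are independent and standard normal. We put $J=\infty$ off the subspace.

If $J^2$ is a quadratic form, then $\tau=1$. This covers spline penalties, with $J(g)$ the least roughness of an interpolant of $g$. If $J$ is the maximum of the absolute values of $N\ge2$ linear forms, then one can take $\tau=C\sqrt{\log N}$.

### 2.3. Technical tools

**THEOREM 2.1.** *Let $T$ be a bounded real function of finitely many independent variables. Let $T^{(j)}$ be its value when the $j$th variable is replaced by an independent copy, and put $\Sigma=\sum_j(T-T^{(j)})^2$. Then $\operatorname{var}T\le E\Sigma/2$. Moreover, with an absolute constant $C$,*
$$(E|T-ET|^q)^{1/q}\le C\sqrt q\,(E\Sigma^{q/2})^{1/q},\qquad q\ge2.$$

The first part is the Efron–Stein inequality. The second follows from Theorem 2 of Boucheron, Bousquet, Lugosi and Massart (2005) and Jensen's inequality.

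**THEOREM 2.2.** *Let independent nonnegative definite $p\times p$ matrices have norms at most $b$, and let their expectations sum to the identity. Then the least eigenvalue of their sum is below $1/2$ with probability at most $pe^{-1/(8b)}$.*

See Tropp (2012), Theorem 1.1.

**THEOREM 2.3.** *If $\zeta$ is a standard normal vector and $\phi$ is $L$-Lipschitz, then $Ee^{\phi(\zeta)}\le\exp(E\phi(\zeta)+L^2/2)$.*

See Boucheron, Lugosi and Massart (2013), Theorem 5.5.

The next lemma removes the need for conditions on the design. It is a variant of the outlier removal of Dunagan and Vempala (2004).

**LEMMA 2.4.** *Let $S\subset\mathbf R^n$ have dimension at most $p$, let $0<\delta\le1/2$, and put $\ell=2p\log(n+1)/(\delta n)$. There are a set $A$ with $|A|\ge(1-\delta)n$ and a subspace $S'\subset\mathbf R^A$, of dimension at most $p$ and leverage at most $\ell$, such that*
$$\operatorname{dist}(v_A,S')\le\operatorname{dist}(v,S)+n^{-1/2}|v|\qquad\text{for all }v\in\mathbf R^n.$$

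**PROOF.** Let $z_i'$ be the rows of a matrix whose columns are an orthonormal basis of $S$. Put $G_A=\sum_{i\in A}z_iz_i'$ and $M_A=G_A+n^{-1}\mathrm{Id}$. Start with all indices, and delete an index $i$ with $z_i'M_A^{-1}z_i>\ell/2$ as long as there is one.

Each deletion multiplies $\det M_A$ by $1-z_i'M_A^{-1}z_i\le e^{-\ell/2}$. In total the determinant can fall by a factor of at most $(n+1)^p$. Hence there are at most $\delta n$ deletions.

For the final set $A$, let $S'$ consist of the vectors $(z_i'\beta)_{i\in A}$, with $\beta$ in the span of the eigenvectors of $G_A$ whose eigenvalues are at least $1/n$. For such $\beta$ and $i\in A$,
$$(z_i'\beta)^2\le(\ell/2)\,\beta'M_A\beta\le\ell\,\beta'G_A\beta,$$
which is the leverage bound. Finally, the coefficient vector of $Hv$ has length at most $|v|$. Removing its component along the other eigenvectors changes $(Hv)_A$ by at most $n^{-1/2}|v|$. □

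## 3. A bootstrap with complex weights

Fix a subspace $S\subset\mathbf R^n$ of leverage at most $\ell$, and an integer $K$, with
$$K\ge C_1\log n,\qquad 1/n\le\ell\le K^{-8}. \tag{3.1}$$
The constant $C_1$ depends only on $F,B,C_0$ and is chosen last. In particular, $K$ may be assumed to exceed any given constant.

We call a quantity *negligible* if its modulus is at most $C(nK)^Ce^{-cK}$. For large $C_1$, each of the negligible quantities below is at most $Cn^{-10}$.

**The weights.** Let $\varphi$ have the Fejér density $(2\pi)^{-1}\sum_{|j|<K}(1-|j|/K)e^{\mathrm ij\varphi}$ on $(-\pi,\pi]$. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent copies of
$$K(1-e^{\mathrm i\varphi}),$$
independent of the data. We write $E^*$ and $P^*$ for integration over the weights.

For $0\le j\le K$ we have $Ee^{\mathrm ij\varphi}=1-j/K$. The second and higher differences of this sequence vanish, so the binomial formula gives
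$$E^*\varepsilon_i=1,\qquad E^*\varepsilon_i^m=0\quad(2\le m\le K). \tag{3.2}$$
Also, $\bar\varepsilon_i$ has the same law as $\varepsilon_i$, and
$$|\varepsilon_i|\le2K,\qquad|\varepsilon_i|^2=2K\operatorname{Re}\varepsilon_i. \tag{3.3}$$

Let $\mathscr E_t$ be the event that $\sum_i(\operatorname{Re}\varepsilon_i)v_i^2\ge t|v|^2$ for all $v\in S$. Theorem 2.2 with $b=2K\ell$ yields
$$P^*(\mathscr E_{1/2}^c)\le ne^{-K^7/16}. \tag{3.4}$$
Since $2K\ell\le1/4$, changing one weight takes $\mathscr E_{1/2}$ into $\mathscr E_{1/4}$.

**A cut-off.** We need to keep the argument of $F$ near a real interval. Let $f_-$ and $f_+$ be the minimum and maximum of $f$ on $[-B-3,B+3]$. Choose a closed rectangle $Q=[-B-3,B+3]+\mathrm i[-c,c]$ near which $F$ is holomorphic and $f$ has no zero.

Take an odd $C^\infty$ function $\kappa$ with $0\le\kappa'\le1$ that is the identity on $[-B-1,B+1]$ and is constant on $[B+2,\infty)$. Let $\kappa_K$ be its convolution with the $N(0,K^{-2})$ density. This function is entire. On $|\operatorname{Im}u|\le1/K$, each of its derivatives is bounded by $e^{1/2}$ times the supremum of the same derivative of $\kappa$. With $\eta=c_0/K$, put
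$$\chi(x+\mathrm iy)=\kappa_K\bigl(x+\mathrm i\eta\,\kappa(y/\eta)\bigr).$$
For small $c_0$, this map has the following properties.

- **(P1)** It commutes with conjugation, takes values in $Q$, satisfies $|\operatorname{Im}\chi|\le C\eta$, and is holomorphic on $|\operatorname{Im}u|<\eta$.
- **(P2)** $\|D\chi(u)-\Theta(u)\|\le C\eta$, where $\Theta(u)$ is a real diagonal $2\times2$ matrix with entries in $[0,1]$. Also $\|D^2\chi\|\le C/\eta$.
- **(P3)** $|\chi(t)-t|+|\chi'(t)-1|\le Ce^{-K}$ for $t\in I$.

In (P2) one takes $\Theta=\kappa_K'(x)\operatorname{diag}(1,\kappa'(y/\eta))$, and (P3) is a normal tail bound. The constants in (P1)–(P3) do not depend on $c_0$, which is fixed in the next proof.

**The fit.** Put
$$\gamma(u;s,t)=sF(\chi(u))-t+f_+K\,(u-\chi(u)).$$
For $y\in[-K,K]^n$, let $\Gamma(u)$ have the coordinates $\gamma(u_i;\varepsilon_i,\varepsilon_iy_i)$. Each coordinate function has first derivative bounded by $CK$ and second derivative bounded by $CK^2$. On $\mathscr E_{1/4}$, define $u=u(\varepsilon,y)$ by
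$$u\in S_{\mathbf C},\qquad H\Gamma(u)=0. \tag{3.5}$$
Off $\mathscr E_{1/4}$, put $u=0$. Without the cut-off, (3.5) would be the weighted quasi-score equation for the variance function that makes $F$ canonical.

Finally, let
$$\psi(t,y)=t+\frac{y-F(t)}{f(t)},\qquad\tilde Y_i(y)=E^*\bigl[\varepsilon_i\,\psi(\chi(u_i),y_i)\bigr]. \tag{3.6}$$
Note that $U_i=\psi(g_i,Y_i)$. Our statistic is $\tilde Y=\tilde Y(Y^K)$, where $Y_i^K$ is $Y_i$ truncated to $[-K,K]$. By (A0), $E(Y_i-Y_i^K)^2$ is negligible.

**LEMMA 3.1.** *Let $\varepsilon\in\mathscr E_{1/4}$ and $y\in[-K,K]^n$.*

*(i) We have $\operatorname{Re}\langle D\Gamma(z)v,v\rangle\ge c|v|^2$ for $z\in\mathbf C^n$ and $v\in S_{\mathbf C}$. Equation (3.5) has a unique root, and*
$$|u-h|\le C|H\Gamma(h)|\qquad\text{for all }h\in S_{\mathbf C}. \tag{3.7}$$

*(ii) This remains true if one pair $(\varepsilon_j,\varepsilon_jy_j)$ is replaced by any $(s,t)\in\mathbf C^2$ with $|s|\le4K$ and $|t|\le4K^2$. The root then moves by a vector $\Delta$ with*
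$$|\Delta|\le CK^2\sqrt\ell,\qquad|\Delta|_\infty\le CK^2\ell\le\eta/8.$$

**PROOF.** Consider one coordinate, at a point $z\in\mathbf C$. Put $f_*=f(\operatorname{Re}\chi(z))$ and $P=\mathrm{Id}-\Theta(z)$. By (P1) and (P2), the derivative maps $v\in\mathbf C$ to
$$\varepsilon_if_*v-\varepsilon_if_*Pv+f_+KPv,$$
up to an error of at most $Cc_0|v|$. Since $\operatorname{Re}(\bar vPv)\ge|Pv|^2$, the real inner product of the displayed expression with $v$ is at least
$$f_*(\operatorname{Re}\varepsilon_i)|v|^2-f_*|\varepsilon_i||v||Pv|+f_+K|Pv|^2\ \ge\ \Bigl(f_*\operatorname{Re}\varepsilon_i-\frac{f_*^2|\varepsilon_i|^2}{4f_+K}\Bigr)|v|^2.$$
By (3.3), this is at least $(f_-/2)(\operatorname{Re}\varepsilon_i)|v|^2$. Fix $c_0$ so that $Cc_0\le f_-/16$. Summing over the coordinates gives the first claim, with $c=f_-/16$.

Thus $H\Gamma$ is strongly monotone and $CK$-Lipschitz on $S_{\mathbf C}$. For a small constant $c'$, the map $u\mapsto u-c'K^{-2}H\Gamma(u)$ is therefore a contraction, so there is a unique root. Strong monotonicity gives (3.7).

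The replacement in (ii) changes the quadratic form in (i) by at most $CK|v_j|^2\le CK\ell|v|^2$. So (i) survives, with $c/2$. The replacement changes only the $j$th coordinate of $\Gamma$, and by at most $CK^2$ uniformly. Now use (3.7), with $h$ the old root, and the bound $|He_j|\le\sqrt\ell$ for the $j$th unit vector $e_j$. □

Taking $h=0$ in (3.7) gives the crude bound $|u|\le CK^2\sqrt n$. By uniqueness,
$$u(\bar\varepsilon,y)=\overline{u(\varepsilon,y)}. \tag{3.8}$$
In particular, $\tilde Y$ is real.

The next lemma controls the influences of all observations together.

**LEMMA 3.2.** *Let $\varepsilon\in\mathscr E_{1/2}$ and $y\in[-K,K]^n$. For each $j$, let $\Delta^j$ be the change in $u$ when $(\varepsilon_j,y_j)$ alone is replaced by another possible value. Then*
$$\sum_j|\langle\Delta^j,b\rangle|^2\le CK^4|Hb|^2\qquad\text{for all }b\in\mathbf C^n,$$
*and the matrix $(|\Delta_i^j|^2)_{i,j}$ has operator norm at most $CK^4\ell$.*

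**PROOF.** Denote this operator norm by $N$. Let $L$ be the restriction of $H\,D\Gamma(u)$ to $S_{\mathbf C}$. It is real linear, and $\|L^{-1}\|\le C$ by Lemma 3.1. Subtracting the two equations and using Taylor's formula, we get
$$L\Delta^j=-H(\alpha_je_j+r^j),\qquad|\alpha_j|\le CK^2,\quad|r_i^j|\le CK^2|\Delta_i^j|^2.$$

Let $v\in S_{\mathbf C}$ be the image of $Hb$ under the adjoint of $L^{-1}$ for the real inner product. Then $|v|\le C|Hb|$, the vector $v$ does not depend on $j$, and
$$\operatorname{Re}\langle\Delta^j,b\rangle=-\operatorname{Re}\langle\alpha_je_j+r^j,v\rangle.$$
Applying this to $b$ and to $\mathrm ib$ gives
$$\Bigl(\sum_j|\langle\Delta^j,b\rangle|^2\Bigr)^{1/2}\le CK^2(1+N)|Hb|. \tag{3.9}$$

With $b=e_i$, this bounds the row sums of the matrix by $CK^4\ell(1+N)^2$. Its column sums are at most $CK^4\ell$, by Lemma 3.1(ii). The operator norm is at most the geometric mean of these two bounds, so $N\le CK^4\ell(1+N)$. Since $K^4\ell\le K^{-4}$, it follows that $N\le CK^4\ell\le1$. Insert this in (3.9). □

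**LEMMA 3.3.** *Fix $y\in[-K,K]^n$. Outside an event of negligible $P^*$-probability, $\varepsilon\in\mathscr E_{1/2}$ and $|\operatorname{Im}u|_\infty\le\eta/2$.*

**PROOF.** By (3.8), $E^*\operatorname{Im}u_i=0$. Apply Theorem 2.1 to $\operatorname{Im}u_i$, with $q=K$. On $\mathscr E_{1/2}$, Lemma 3.2 gives $\Sigma\le CK^4\ell$. Elsewhere $\Sigma\le CK^4n^2$. By (3.1) and (3.4),
$$(E^*|\operatorname{Im}u_i|^K)^{1/K}\le CK^{-3/2}\le\eta/(2e).$$
Markov's inequality gives $P^*(|\operatorname{Im}u_i|>\eta/2)\le e^{-K}$. Sum over $i$. □

So, whatever the data are, the fit stays with high probability in the region where the equation is holomorphic. This lets us use (3.2).

**LEMMA 3.4.** *Let $T(y)$ be either $E^*u_i(\varepsilon,y)$ or $\tilde Y_i(y)$. Then $ET(Y^K)-T(\mu)$ is negligible.*

**PROOF.** Fix $j$ and all coordinates of $y$ except $y_j$. We show that $T$ is an affine function of $y_j\in[-K,K]$, up to a uniformly negligible error.

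Let $\mathscr A_j$ be the event that, once $\varepsilon_j$ is set to 0, the weights lie in $\mathscr E_{1/4}$ and the fit satisfies $|\operatorname{Im}u|_\infty\le3\eta/4$. This event depends on neither $\varepsilon_j$ nor $y_j$. Its complement has negligible probability, by Lemmas 3.1(ii) and 3.3. The integrand that defines $T$ is bounded by $CK^2\sqrt n$, so the complement contributes a negligible amount to $T$.

On $\mathscr A_j$, insert $(s,t)$ as the $j$th pair, with $|s|<4K$ and $|t|<4K^2$. By Lemma 3.1(ii), the root $u(s,t)$ is unique and satisfies $|\operatorname{Im}u(s,t)|_\infty\le7\eta/8$. Near this root the equation is holomorphic in $(u,s,t)$, and its derivative in $u$ is invertible. By the implicit function theorem, $u(s,t)$ is holomorphic.

The integrand depends on $(\varepsilon_j,y_j)$ only through $(\varepsilon_j,\varepsilon_jy_j)$, also when $i=j$. It therefore equals $\Phi(\varepsilon_j,\varepsilon_jy_j)$, where $\Phi$ is holomorphic and bounded by $CK^2\sqrt n$ on this bidisc.

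Expand $s\mapsto\Phi(s,sy_j)$ at 0. By Cauchy's estimates and $|\varepsilon_j|\le2K$, the terms of degree above $K$ sum to at most $2^{-K}\sup|\Phi|$. By (3.2), integration over $\varepsilon_j$ gives
$$\Phi(0,0)+\partial_s\Phi(0,0)+y_j\,\partial_t\Phi(0,0),$$
up to a negligible error. Integrating over the other weights proves the claim. The slope of the affine function is at most $C\sqrt n$.

Now replace the independent variables $Y_j^K$ by $\mu_j$, one at a time. Since $EY_j^K-\mu_j$ is negligible, each of the $n$ steps changes the expectation of $T$ by a negligible amount. □

## 4. Rates of linearization

We begin with a single subspace. It need not contain $g$.

**THEOREM 4.1.** *Assume (A0), (A1) and (3.1). Let $g\in I^n$, and put $\omega=1+\operatorname{dist}(g,S)$. Then for every $a\in\mathbf R^n$,*
$$\bigl(E\langle a,\tilde Y-U\rangle^2\bigr)^{1/2}\le CK^7\sqrt\ell\,|a|+CK^6\min\{\omega^2|a|_\infty,\ \omega|a|\}. \tag{4.1}$$

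**PROOF.** Write $y=Y^K$ and $u=u(\varepsilon,y)$, and put
$$T=\sum_ia_i\varepsilon_i\{\psi(\chi(u_i),y_i)-\psi(g_i,y_i)\}.$$
Since $E^*\varepsilon_i=1$, the variables $\langle a,\tilde Y-U\rangle$ and $E^*T$ differ in $L_2$ by a negligible multiple of $|a|$. Such terms are absorbed by the first term of (4.1), because $\ell\ge1/n$.

*The fit to noiseless data.* Let $u^0=u(\varepsilon,\mu)$ and
$$\beta_i=\min\{1,(E^*|u_i^0-g_i|^2)^{1/2}\}.$$
For the data $\mu$, the vector $\Gamma(g)$ is negligible by (P3). Use (3.7) with $h=Hg$ and the Lipschitz bound for $\Gamma$ on $\mathscr E_{1/4}$, and use (3.4) on its complement. This gives
$$|\beta|\le CK\omega. \tag{4.2}$$

By Lemma 3.4, $Eu_i-E^*u_i^0$ is negligible. The Efron–Stein inequality for the pairs $(\varepsilon_j,y_j)$, with Lemma 3.2 and (3.4), gives $E|u_i-Eu_i|^2\le CK^4\ell$. Therefore $\xi_i=\min\{1,|u_i-g_i|\}+e^{-K}$ satisfies
$$E\xi_i^2\le C(K^4\ell+\beta_i^2). \tag{4.3}$$

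*The mean.* For $t\in Q$,
$$|\psi(t,\mu_i)-g_i|=\frac{|F(g_i)-F(t)-f(t)(g_i-t)|}{|f(t)|}\le C|t-g_i|^2.$$
Hence $|\tilde Y_i(\mu)-g_i|\le CK\beta_i^2$, up to a negligible term. By Lemma 3.4,
$$|ET|\le CK\sum_i|a_i|\beta_i^2+C\sqrt\ell\,|a|. \tag{4.4}$$

*The variance.* By Jensen's inequality, $\operatorname{var}(E^*T)\le E^*\operatorname{var}(T\mid\varepsilon)$. Weights outside $\mathscr E_{1/2}$ contribute a negligible multiple of $|a|^2$.

Fix $\varepsilon\in\mathscr E_{1/2}$. Replace $y_j$ by an independent copy $y_j'$, and let $\Delta^j$ be the change in $u$. With $\Psi_i(z)=\psi(\chi(z),y_i)$, we have
$$T^{(j)}-T=\sum_ia_i\varepsilon_i\{\Psi_i(u_i+\Delta_i^j)-\Psi_i(u_i)\}+a_j\varepsilon_j(y_j'-y_j)\Bigl\{\frac1{f(\chi(u_j+\Delta_j^j))}-\frac1{f(g_j)}\Bigr\}.$$
The last term has modulus at most $CK^2|a_j|(\xi_j+K^2\ell)$.

For the sum, note that $\|D\Psi_i\|\le CK$ and $\|D^2\Psi_i\|\le CK^2$. Also $\partial_t\psi(t,y)=-(y-F(t))f'(t)/f^2(t)$. By (P3), it follows that $D\Psi_i(u_i)$ is within $CK^2\xi_i$ of multiplication by $-(y_i-\mu_i)f'(g_i)/f^2(g_i)$. The sum therefore splits into three parts:

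1. The term $\langle\Delta^j,b\rangle$, where $b_i=-a_i\bar\varepsilon_i(y_i-\mu_i)f'(g_i)/f^2(g_i)$.
2. A term whose real and imaginary parts are each of the form $\operatorname{Re}\langle\Delta^j,b'\rangle$, where $b'$ does not depend on $j$ and $|b_i'|\le CK^3|a_i|\xi_i$.
3. A remainder of modulus at most $CK^3\sum_i|a_i||\Delta_i^j|^2$.

Lemma 3.2 applies to all three, and gives
$$\sum_j|T^{(j)}-T|^2\le C\Bigl(K^4|Hb|^2+K^{10}\sum_ia_i^2\xi_i^2+K^{14}\ell^2|a|^2\Bigr).$$

Given $\varepsilon$, the $b_i$ are independent. Their variances are at most $CK^2a_i^2$, and their means are negligible multiples of $a_i$. Since $H_{ii}\le\ell$, we get $E(|Hb|^2\mid\varepsilon)\le CK^2\ell|a|^2$. The Efron–Stein inequality and (4.3) now yield
$$\operatorname{var}(E^*T)\le CK^{14}\ell|a|^2+CK^{10}\sum_ia_i^2\beta_i^2. \tag{4.5}$$
Combine (4.4) and (4.5), using (4.2) and $\beta_i\le1$. □

**THEOREM 4.2.** *Assume (A0) and (A1). Let $\mathscr G\subset I^n$ be arbitrary, let $0<\delta\le1/2$, and let $1\le p\le c\delta n(\log n)^{-9}$. There is a set $A$ with $|A|\ge(1-\delta)n$, not depending on the responses, such that*
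$$R(\mathscr G,A)\le C(\log n)^{15/2}\,\frac{\sqrt{p/\delta}}{n}+C(\log n)^6\,d_p^2(\mathscr G).$$

**PROOF.** Apply Lemma 2.4 to a subspace that attains $d_p(\mathscr G)$. With $K=\lceil C_1\log n\rceil$, condition (3.1) holds for $S'$ and the sample size $|A|$. For $g\in\mathscr G$ we have $\operatorname{dist}(g_A,S')\le\sqrt n\,d_p(\mathscr G)+B$. Now use Theorem 4.1 with $|a|_\infty\le1$ and $|a|\le\sqrt n$. □

The quantity $\sqrt p/n+d_p^2$ is familiar as a squared separation rate in Gaussian testing over ellipsoids [Baraud (2002); Wei and Wainwright (2020)]. Our converse uses the second moment method of that theory. The use of type 2 together with a semidefinite relaxation of the width is close in spirit to Neykov (2025).

**THEOREM 4.3.** *Assume (A1), and suppose that $F$ is not affine. Let $\mathscr G=\{g\in I^n:J(g)\le1\}$, where $J$ is a penalty of type 2 with constant $\tau$. For every $p\ge1$ and every $A$ with $n-|A|\le p/8$,*
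$$R(\mathscr G,A)\ge c\min\Bigl\{\frac{\sqrt p}n,\ \frac{d_p^2(\mathscr G)}{\tau^2}\Bigr\}.$$

**PROOF.** Put $w^2=nd_p^2(\mathscr G)$. We may assume that $w>0$.

*A Gaussian prior.* Let $M$ be a symmetric matrix with $0\le M\le\mathrm{Id}$ and $\operatorname{tr}M\le p/2$. At most $p$ of its eigenvalues are $1/2$ or larger. Hence $\sup_{g\in\mathscr G}g'(\mathrm{Id}-M)g\ge w^2/2$. By the minimax theorem, there is a convex combination $\Omega$ of matrices $gg'$, $g\in\mathscr G$, such that
$$\operatorname{tr}\{(\mathrm{Id}-M)\Omega\}\ge w^2/2\qquad\text{for all such }M. \tag{4.6}$$

Let $\Omega_1$ be obtained from $\Omega$ by lowering all eigenvalues above $w^2/p$ to that level. Then $\operatorname{tr}\Omega_1\ge w^2/2$. This is clear if more than $p/2$ eigenvalues were lowered. Otherwise it follows from (4.6), with $M$ the projection on their eigenvectors.

For a small constant $c_2$, put $s=c_2\min\{\sqrt p,w^2/\tau^2\}$. Let $v$ be centered normal with covariance $s\,\Omega_1/\operatorname{tr}\Omega_1$. This covariance has trace $s$, has norm at most $\sigma^2=2s/p$, and is dominated by $(2s/w^2)\Omega$.

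By type 2, a $N(0,\Omega)$ vector has $EJ^2\le\tau^2$. Jensen's inequality then gives the first of the following bounds, and the other two follow from $Ev_i^2\le\sigma^2$:
$$EJ^2(v)\le2c_2,\qquad\sum_i(Ev_i^2)^2\le\sigma^2s\le2c_2^2,\qquad\sum_{i\in A}Ev_i^2\ge\frac{3s}4. \tag{4.7}$$

*Two-point responses.* By analyticity, there is $t_0\in(-B,B)$ with $f'(t_0)\ne0$. Put $h=C_0(\log2)/2$ and $\nu(t)=\{F(t_0+t)-F(t_0)\}/h$. Fix $r>0$ so small that, for $|t|\le r$, we have $t_0+t\in I$, $|\nu(t)|\le1$ and
$$\{F(t_0+t)-F(t_0)-f(t_0)t\}/f'(t_0)\ge t^2/4. \tag{4.8}$$

Let $\mathscr B$ be the event that $J(v)\le1$, $|v|_\infty\le r$ and $|v|^2\le100s$. By (4.7) and Markov's inequality,
$$P(\mathscr B^c)\le2c_2+6c_2^2/r^4+1/100\le1/48$$
for small $c_2$. Since $E|v|^4\le3s^2$, the Cauchy–Schwarz inequality and (4.7) give
$$E\Bigl[1_{\mathscr B}\sum_{i\in A}v_i^2\Bigr]\ge s/2. \tag{4.9}$$

For $v\in\mathscr B$, let $P_v$ be the law under which the $Y_i$ are independent and equal $F(t_0)\pm h$ with probabilities $\{1\pm\nu(v_i)\}/2$. It satisfies (A0) and (1.1), with $g_i=t_0+v_i$. Put $L=E[1_{\mathscr B}\,dP_v/dP_0]$, the average being over $v$. For an independent copy $\tilde v$ of $v$, and with $\nu$ applied coordinatewise,
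$$E_0L^2\le E\bigl[1_{\mathscr B}(v)1_{\mathscr B}(\tilde v)\exp\langle\nu(v),\nu(\tilde v)\rangle\bigr].$$

Redefine $\nu$ outside $[-r,r]$ so that its first two derivatives are bounded, and drop the first indicator. Since $\nu(0)=0$, the vector $m=E\nu(v)$ has $|m_i|\le CEv_i^2$. So $|m|\le C$, by (4.7). Theorem 2.3 gives
$$E\exp\langle\nu(v),x\rangle\le\exp\{\langle m,x\rangle+C\sigma^2|x|^2\},\qquad x\in\mathbf R^n.$$
Use this first with $x=\nu(\tilde v)$, for which $\sigma^2|x|^2\le C\sigma^2s\le C$ when $\tilde v\in\mathscr B$. Then use it with $x=m$. The result is $E_0L^2\le C$.

*Conclusion.* Let $\tilde Y$ be any statistic, and let $R$ be its maximal risk in (1.3). Put $T=\sum_{i\in A}\tilde Y_i$ and $T_v=\sum_{i\in A}\psi(t_0+v_i,Y_i)$. By (4.8), $|E_v(T_0-T_v)|\ge c\sum_{i\in A}v_i^2$ for $v\in\mathscr B$. Averaging over $v$ and using (4.9),
$$cs\le E\bigl[1_{\mathscr B}E_v|T-T_v|\bigr]+E_0\bigl[L\,|T-T_0|\bigr]\le nR\{1+(E_0L^2)^{1/2}\}\le CnR.\qquad\square$$

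**COROLLARY 4.4.** *Assume (A0) and (A1).*

*(i) Every sequence $\mathscr G_n\subset I^n$ that satisfies (1.4) is linearizable.*

*(ii) Suppose that $F$ is not affine, and that the $\mathscr G_n$ are as in Theorem 4.3, with constants $\tau_n$. If the sequence is linearizable, then $d_{p_n}(\mathscr G_n)=o(\tau_nn^{-1/4})$ for some $p_n=o(n)$. For quadratic penalties this is (1.5).*

**PROOF.** For (i), use Theorem 4.2 with $\delta_n=\{p_n(\log n)^{15}/n\}^{1/2}$.

For (ii), let $R_n=R(\mathscr G_n,A_n)=o(n^{-1/2})$. Choose $p_n=o(n)$ such that $p_n\ge8(n-|A_n|)$ and $R_n=o(\sqrt{p_n}/n)$. For large $n$, Theorem 4.3 forces $d_{p_n}^2(\mathscr G_n)\le C\tau_n^2R_n$. □

**REMARK 4.1.** The sets $A$ in Theorems 4.2 and 4.3 are of comparable size only when $p$ is at least of order $\delta n$, which is all that Corollary 4.4 needs. If a good approximating space already has leverage $O(p/n)$, then Theorem 4.1 applies with nothing discarded. The two bounds can then identify the order of $R$ up to logarithms, as in Example 1.

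## 5. Asymptotic normality

Let $(Y_i,X_i,Z_i)$ be independent copies of $(Y,X,Z)$, where $X\in[0,1]$, $Z\in\mathbf R^d$ and
$$E(Y\mid X,Z)=F(g_0),\qquad g_0=\theta_0X+m_0(Z)\in I.$$
We assume that $W=Y-F(g_0)$ satisfies (A0) conditionally on $(X,Z)$. In this section the distribution is fixed, and constants may depend on it.

Let the working variance function $V$ be continuous and positive on $F(I)$. Put
$$w_0=\frac{f^2(g_0)}{V(F(g_0))},\qquad h_1=\frac{E(w_0X\mid Z)}{E(w_0\mid Z)},\qquad\phi_0=w_0(X-h_1),\qquad\mathscr I=E\{w_0(X-h_1)^2\}.$$
Then $E(\phi_0\mid Z)=0$ and $E(\phi_0X)=\mathscr I$.

Let $\mathscr S_n$ be a given linear space of measurable functions of $z$, of dimension $p_n\ge1$. Suppose that, in $L_2$ of the law of $Z$,
$$\operatorname{dist}(m_0,\mathscr S_n)\le\rho_n,\qquad\sup_t\operatorname{dist}\bigl(P(X\le t\mid Z=\cdot\,),\mathscr S_n\bigr)\le r_n,$$
where $\rho_n\ge n^{-1/2}$.

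**THEOREM 5.1.** *In this setting, assume (A1), $\mathscr I>0$ and*
$$p_n=o\bigl(n(\log n)^{-15}\bigr),\qquad\rho_n(\rho_n+r_n)=o\bigl(n^{-1/2}(\log n)^{-7}\bigr). \tag{5.1}$$
*There is an estimator $\hat\theta_n$, built from the data and from $F,V,B,C_0,\mathscr S_n$, such that*
$$\sqrt n(\hat\theta_n-\theta_0)=\frac1{\mathscr I\sqrt n}\sum_{i=1}^n\frac{f(g_{0i})}{V(F(g_{0i}))}\{X_i-h_1(Z_i)\}W_i+o_P(1), \tag{5.2}$$
*where $g_{0i}=\theta_0X_i+m_0(Z_i)$.*

**PROOF.** We set aside two pilot samples of size $\lfloor\sqrt n\rfloor$. This affects neither (5.1) nor (5.2), so we let $n$ denote the size of the remaining sample.

*A consistent instrument.* We use histogram regression on cubes of side $1/\lceil\log n\rceil$, closed on the right. Such estimates are consistent in $L_2$ for every distribution with a square integrable response [Györfi, Kohler, Krzyżak and Walk (2002), Theorem 4.2].

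Regress $Y$ on $(X,Z)$ in the first pilot sample, truncate the result to $F(I)$, and substitute it in the formula for $w_0$. This gives a consistent estimate $\hat w$ that is bounded away from zero and infinity.

On each cube of $z$-values, let $\hat h$ be the $\hat w$-weighted mean of $X$ in the second pilot sample, with $\hat h=0$ on empty cubes. With the weights $w_0$, this would be a ratio of two consistent histogram estimates, and so it would converge to $h_1$. The change of weights alters it by at most $C$ times the cube average of $|\hat w-w_0|$. The expected $L_1$ norm of this change is at most $CE|\hat w-w_0|\to0$.

Hence $\hat\phi=\hat w\,(x-\hat h)$ is bounded and converges to $\phi_0$ in $L_2$, in probability. It has the form
$$\hat\phi(x,z)=\sum_j\alpha_j(z)1\{x\in Q_j\},$$
with $O(\log n)$ intervals $Q_j$ and uniformly bounded functions $\alpha_j$. From now on we condition on the pilot samples, and identify functions with their vectors of values in the main sample.

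*The estimator.* Apply Lemma 2.4 to $\mathscr S_n$, with $\delta_n=\{p_n(\log n)^{15}/n\}^{1/2}$. The resulting $A$ and $S'$ depend only on $Z_1,\dots,Z_n$. With $K=\lceil C_1\log n\rceil$, we have $K^{14}\ell\to0$. All vectors below are restricted to $A$. Since $m_0$ is bounded,
$$\operatorname{dist}(m_0,S')=O_P(\sqrt n\rho_n). \tag{5.3}$$

Write $x=(X_i)_{i\in A}$. Let $\tilde Y$ be the statistic (3.6) for the space $S=S'+\operatorname{span}(x)$. Let $\Pi$ be the projection on $S'+\sum_j\alpha_j\mathscr S_n$, a space of dimension $O(p_n\log n)$ that does not depend on the $X_i$. Define
$$a=(\mathrm{Id}-\Pi)\hat\phi,\qquad\hat\theta_n=\langle a,\tilde Y\rangle/\langle a,x\rangle,$$
with $\hat\theta_n=0$ if the denominator vanishes.

*The linear part.* Write $\hat\phi=\bar\phi+e$, where $\bar\phi=\sum_j\alpha_jP(X\in Q_j\mid Z)$. Given the $Z_i$, the coordinates of $e$ are independent, centered and bounded. Therefore
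$$|(\mathrm{Id}-\Pi)\bar\phi|=O_P(\sqrt n\,r_n\log n),\qquad|\Pi e|=O_P(\sqrt{p_n\log n}),\qquad|\Pi e|_\infty=O_P(\sqrt{\log n}). \tag{5.4}$$
The first bound follows by approximating each $P(X\in Q_j\mid Z)$ in $\mathscr S_n$. The last is Hoeffding's inequality, since the rows of $\Pi$ have length at most 1.

We have $e-\phi_0=(\hat\phi-\phi_0)-E(\hat\phi-\phi_0\mid Z)$. So (5.1) and (5.4) give $|a-\phi_0|=o_P(\sqrt n)$. Only $o(n)$ indices lie outside $A$, and neither $a$ nor $A$ depends on the responses of the main sample. It follows that
$$\langle a,x\rangle=n\mathscr I+o_P(n),\qquad\Bigl\langle a,\frac W{f(g_0)}\Bigr\rangle=\sum_{i=1}^n\frac{\phi_{0i}W_i}{f(g_{0i})}+o_P(\sqrt n). \tag{5.5}$$
Next, by (5.3) and (5.4),
$$\begin{aligned}\langle a,m_0\rangle&=\langle e,(\mathrm{Id}-\Pi)m_0\rangle+\langle(\mathrm{Id}-\Pi)\bar\phi,(\mathrm{Id}-\Pi)m_0\rangle\\&=O_P(\sqrt n\rho_n)+O_P(n\rho_nr_n\log n)=o_P(\sqrt n).\end{aligned} \tag{5.6}$$

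*The linearization error.* Let $\tilde x$ be the residual of $x$ after projection on $S'$. Then $|\tilde x|_\infty\le1+\sqrt{n\ell}$. Since $\langle a,\tilde x\rangle=\langle a,x\rangle$ and $|a|\le C\sqrt n$, (5.5) shows that $|\tilde x|^2\ge cn$ with probability tending to 1. On that event, $S$ has leverage at most $\ell+|\tilde x|_\infty^2/|\tilde x|^2\le C\ell$.

We may thus apply Theorem 4.1 conditionally on the design, with $\omega=O_P(\sqrt n\rho_n)$. Use the first term of the minimum in (4.1) for $(\mathrm{Id}-\Pi)e$, and the second for $(\mathrm{Id}-\Pi)\bar\phi$. This gives
$$\langle a,\tilde Y-U\rangle=O_P\bigl(K^7\sqrt{n\ell}+K^7n\rho_n^2+K^7n\rho_nr_n\bigr)=o_P(\sqrt n). \tag{5.7}$$
Since $U=\theta_0x+m_0+W/f(g_0)$, the expansion follows from (5.5)–(5.7). □

**REMARK 5.1.** The right side of (5.2) is the expansion in Theorem 4.1 of Mammen and van de Geer (1997). If $V(F(g_0))$ is the conditional variance of $Y$, the limiting variance is $1/\mathscr I$, the usual efficient variance. Their smoothness condition concerns $h_1$, which involves $m_0$ and the link. Our condition on $r_n$ concerns the covariates alone. In a randomized experiment with $X$ independent of $Z$, we have $r_n=0$ as soon as $\mathscr S_n$ contains the constants.

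## 6. Examples

We now verify the statements made in the introduction.

**EXAMPLE 1.** Approximate each component by piecewise polynomials on a partition into equal cubes. This gives a space of dimension $p$ with uniform error $O(p^{-k/q})$. If $k>q/4$, then (1.4) holds with $p_n=n^{1-\epsilon}$ and small $\epsilon$, on every design. Theorem 5.1 applies to such an $m_0$ if $\mathscr I>0$ and $r_n=O(p_n^{-\alpha})$, where $\alpha>0$ and $k/q+\alpha>1/2$.

Now take a single component on a regular grid of $n$ points in $[0,1]^q$, and let $F$ be nonaffine. Let $\mathscr G_n$ consist of the vectors in $I^n$ that extend to a function with Hölder seminorm of order $k$ at most 1. Constants may here depend on $k$ and $q$. For $p\le cn$, the piecewise polynomial space has leverage $O(p/n)$, so nothing has to be discarded.

For a lower bound, take $2p$ smooth bumps $b_j$ with disjoint supports, heights $cp^{-k/q}$ and $|b_j|^2\ge c(n/p)p^{-2k/q}$. Let $J(g)$ be the least value of $\max_j|c_j|$ over the representations $g=\text{const}+\sum_jc_jb_j$. This penalty has $\tau\le C\sqrt{\log n}$, and it defines a subclass of $\mathscr G_n$. For any $S$ of dimension at most $p$, averaging over signs and using the orthogonality of the bumps gives
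$$E\operatorname{dist}^2\Bigl(\sum_j\pm b_j,S\Bigr)\ge p\min_j|b_j|^2.$$
So the subclass has $d_p\ge cp^{-k/q}$ for $p\le cn$.

If $k>q/4$, take $p$ of order $n^{2q/(4k+q)}$ in Theorems 4.1 and 4.3. Then $R(\mathscr G_n,\{1,\dots,n\})$ is of order $n^{-4k/(4k+q)}$, up to logarithmic factors. For comparison, the squared rate of estimation is $n^{-2k/(2k+q)}$. If $k<q/4$, Corollary 4.4(ii) shows that the subclass, and hence $\mathscr G_n$, is not linearizable.

**EXAMPLE 2.** Let $F$ be logistic, and let $C_0\ge1/\log2$, so that binary responses satisfy (A0). Let $N$ be even and divide $n$. The vectors in $I^n$ that are constant on consecutive blocks of length $N$ form a class with $d_{n/N}=0$.

We use priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999). Let $t_0,\dots,t_{N+1}$ be equally spaced points that span $F(I)$. Give $t_j$ the mass $2^{-N}\binom{N+1}j$. The even and the odd indices then carry two probability measures with the same first $N$ moments. If the block means are drawn independently from either measure, the data have the same law.

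On the other hand,
$$(F^{-1})^{(N+1)}(t)=N!\,\{t^{-N-1}+(1-t)^{-N-1}\}\ge N!.$$
By the mean value theorem for differences, the two prior means of $g_i$ differ by at least $2^{-N}(t_1-t_0)^{N+1}N!\ge e^{-CN}$. Since $EU_i=g_i$, it follows that
$$R(\mathscr G,A)\ge\frac{|A|}{2n}e^{-CN}.$$
If $N\to\infty$ and $N\le c\log n$ with small $c$, the class is not linearizable, although its width vanishes in a dimension that is $o(n)$.

**EXAMPLE 3.** Let $F$ be nonaffine. Take $t_0$, $r$ and the two-point responses from the proof of Theorem 4.3. Let $\mathscr G_n$ consist of the vectors $t_0+v$, where $v\in\{-r,0,r\}^n$ has at most $\lceil\sqrt n\rceil$ nonzero entries.

In the norm $n^{-1/2}|\cdot|$, this class has diameter $O(n^{-1/4})$. The logarithm of its cardinality is $O(\sqrt n\log n)$. For each $\nu>2$, its $\delta$-entropy is therefore $O(\delta^{-\nu})$, uniformly in $n$.

Choose $\lceil\sqrt n\rceil$ indices in $A$. At these indices draw $v_i=\pm r$ independently, with probabilities such that $EF(t_0+v_i)=F(t_0)$. The data then have the same law as for $v=0$. By (4.8), $Ev_i$ is a nonzero constant. Hence $R(\mathscr G_n,A)\ge cn^{-1/2}$, and the class is not linearizable. Thus the exponent 2 in the entropy condition cannot be raised for classes in general, even though Example 1 is linearizable for all entropy exponents $q/k<4$.
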